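# Minimax Estimation of Integrated Density Derivative Products in the Presence of Boundaries and Unknown Discontinuities

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study estimation of $\int f^{(\gamma)}f^{(\nu)}$, where $0\le\gamma\le\nu$ and $\nu\ge1$. The density is supported in $[0,1]$ and is Hölder of order $s>\nu$ between at most $K$ breaks, whose positions, spacings and sizes are unknown. The minimax root-mean-squared error is found up to constants for $K\le n^\kappa$ with $\kappa<1/(4\nu+2)$, and up to a power of $\log n$ for every $K$. If $s\ge\gamma+1$, it is of order $n^{-(s-\nu+1)/(2s+1)}$ with no interior break, $n^{-1/(2\nu+1)}$ with one, and $K(\log n/n)^{1/(2\nu+1)}$ for $2\le K\le n^\kappa$. Two further terms enter when $\gamma=\nu$ and $s<\nu+1$. No estimator has mean-squared error $O(n^{-1})$ at every infinitely differentiable density on $[0,1]$. For $\nu\ge1$, this corrects the rate stated by Cheng (1997) and answers negatively a conjecture made there on information bounds. A consequence for plug-in bandwidth selection is given.

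*Keywords*: BANDWIDTH SELECTION; BOUNDARY EFFECTS; CHANGE POINTS; MINIMAX RATE; MOMENT MATCHING; QUADRATIC FUNCTIONAL

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from a density $f$ that vanishes outside $[0,1]$ and is smooth except at finitely many points. The quantity to be estimated is

$$\theta(f)=\theta_{\gamma,\nu}(f)=\int f^{(\gamma)}(x)f^{(\nu)}(x)\,dx,\qquad 0\le\gamma\le\nu,\quad \nu\ge1,$$

with derivatives taken in the ordinary sense away from those points. Such functionals determine the asymptotically optimal bandwidths of kernel estimators.

When $f$ has smoothness $s$ on the whole line, the optimal rate for $\theta_{\nu,\nu}$ is $n^{-1/2}+n^{-4(s-\nu)/(4s+1)}$; see Bickel and Ritov (1988), and Birgé and Massart (1995) and Laurent (1997) for more general functionals. Van Es and Hoogstrate (1994) showed that the usual kernel estimators deteriorate when $f$ is not smooth. Cheng (1997) proposed local polynomial estimators for densities that are smooth only within their support. Theorem 2 of that paper gives bias and variance expansions under which the rates of the non-boundary case are retained, including the rate $n^{-1/2}$ for sufficiently smooth $f$. The paper also conjectures that information bounds of the Bickel–Ritov type extend to densities with jumps in $f$ or its derivatives.

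We determine the optimal rates for both situations, and they differ from these predictions. For a boundary the reason is simple. Integration by parts shows that the first variation of $\theta$ in a direction $\phi$ contains the term

$$-(1+\delta_{\gamma\nu})f^{(\gamma)}(0)\,\phi^{(\nu-1)}(0),$$

where $\delta_{\gamma\nu}$ is Kronecker's delta. Estimating $\theta$ is therefore as hard as estimating $f^{(\nu-1)}$ at a point. That functionals with point evaluations in their derivatives converge at pointwise rates is an idea of Goldstein and Messer (1992), and the boundary term in our rate is an instance of it.

The main part of this paper concerns breaks at unknown positions, for which we know of no earlier minimax rates for $\theta_{\gamma,\nu}$ over the classes considered here. One break limits the accuracy to $n^{-1/(2\nu+1)}$, however smooth the pieces are. A second break costs a logarithmic factor, and thereafter the error grows linearly in the number of breaks. For rough densities with many breaks there is a further regime, in which narrow step functions conceal smooth oscillations. The upper bounds require no separation between breaks and no minimum jump size, and they do not require $\gamma+\nu$ to be even.

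Several ingredients come from earlier work. The exponent $1/(2\nu+1)$ is related to the cube root rate for a regression kink when continuity is not imposed (Hidalgo *et al.*, 2019). Our pilot estimator is a multiscale fit in the manner of Davies and Kovac (2004) and Frick *et al.* (2014), and the correction applied to it follows the expansion method of Bickel and Ritov (1988). The lower bounds use sparse mixtures, as in Collier *et al.* (2017), and moment matching, as in Lepski *et al.* (1999). Lemma 3 uses extrapolation in a reciprocal sample size, the device behind the generalized jackknife; compare Jiao and Han (2020).

Section 2 defines the density classes and the estimators. Section 3 states the main theorem and its consequences, and Section 4 treats bandwidth selection. Proofs are in Appendix A.

## 2. THE ESTIMATORS

Fix $s>\nu$ and $M>1$. Put $t=s-\nu$ and let $m\ge\nu$ be the largest integer strictly below $s$. A function on an interval belongs to $H(s,M)$ if it and its first $m$ derivatives are bounded by $M$ and

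$$|f^{(m)}(x)-f^{(m)}(y)|\le M|x-y|^{s-m}.$$

For an integer $K\ge0$, let $\mathcal F_K$ be the class of densities vanishing outside $[0,1]$ for which there are points $0=\tau_0\le\tau_1\le\dots\le\tau_{K+1}=1$ with $f\in H(s,M)$ on each $(\tau_i,\tau_{i+1})$. We call $\tau_1,\dots,\tau_K$ the *breaks*, and regard each member of $\mathcal F_K$ as carrying a list of them. Any derivative, including $f$ itself, may jump at a break. Since $f$ may vanish between two breaks, unknown supports are included. The class $F_{p+1}$ of Cheng (1997), for support $[0,1]$, corresponds to $K=0$ and $s=p+2$.

We shall use the scales

$$h=n^{-1/(2s+1)},\qquad \epsilon=(\log n/n)^{1/2},\qquad \ell_0=n^{-1/(2\nu+1)},\qquad \ell=\epsilon^{2/(2\nu+1)}.$$

For notational ease, the estimator is described for three independent samples of size $n$, with empirical measures $P_n$, $P_n'$ and $P_n''$. Splitting a single sample into thirds changes only the constants.

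The first step is a pilot density. For $g\in\mathcal F_K$ and an interval $J$, define

$$d_g(J)=\sup_{J'\subset J}\Big|P_n(J')-\int_{J'}g\Big|,\qquad z_g(x,b)=(n/b)^{1/2}\,d_g([x-b,x+b]),$$

where the supremum is over subintervals. Let

$$Z(g)=1+(\log n)^{-1/2}\sup_{0\le x\le1,\ \epsilon^2\le b\le1}z_g(x,b)+Y(g),\tag{1}$$

where

$$Y(g)=\begin{cases} z_g(0,4h)+z_g(1,4h)+\int_0^1z_g(x,h)\,dx, & K=0,\\[3pt] \max_{x\in\{0,\tau_1(g),1\}}\ \sup_{\ell_0\le b\le1}(\ell_0/b)^{1/2}z_g(x,b), & K=1,\\[3pt] 0, & K\ge2.\end{cases}$$

The term $Y$ serves to remove a logarithmic factor when $K\le1$.

The criterion $Z$ is continuous for the metric that adds the $L^1$-distance between densities to the distance between their lists of breaks. Fix a sequence that is dense in $\mathcal F_K$ for this metric. From now on $g$ denotes its first member with $Z(g)<\inf_{\mathcal F_K}Z+1$. This choice is measurable.

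If $s\ge\gamma+1$, which is automatic when $\gamma<\nu$, the estimator is

$$\hat\theta=\theta(g).\tag{2}$$

In the remaining case, $\gamma=\nu$ and $0<t<1$, a correction is needed. Let $k$ be an infinitely differentiable even probability density supported in $[-\frac12,\frac12]$, and put $k_b=k(\cdot/b)/b$. For a set $\mathcal A$, write $\mathcal A^b$ for its closed $b$-neighbourhood in the real line. Let $\mathcal S$ consist of $0$, $1$ and the breaks of $g$, and set

$$v=g^{(\nu)},\qquad u=(v-k_h*v)\,I_{\mathbb R\setminus\mathcal S^h},\qquad a=\min\big[h,\ \max\{n^{-2/(4s+1)},(K\epsilon^2)^{1/(2s)}\}\big].$$

With $\hat w_b'=k_b^{(\nu)}*(P_n'-g)$ and $\hat w_b''=k_b^{(\nu)}*(P_n''-g)$, define

$$\hat\theta=\theta(g)+2\int v\,\hat w_h'+2\int u\,\hat w_a'+\int\hat w_a'\,\hat w_a'',\tag{3}$$

truncated to $[-M^2,M^2]$. The bandwidth $h$ controls the effect of the breaks, and the smaller bandwidth $a$ recovers the fine-scale part of $\int (f^{(\nu)})^2$.

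## 3. ASYMPTOTIC PROPERTIES OF THE ESTIMATORS AND MINIMAX RATES

Let

$$R_n(K)=\inf_T\ \sup_{f\in\mathcal F_K}\big[E_f\{T-\theta(f)\}^2\big]^{1/2},$$

where the infimum is over all estimators based on $n$ observations. Define

$$\rho_n(K)=\begin{cases}n^{-(s-\nu+1)/(2s+1)},&K=0,\\ n^{-1/(2\nu+1)},&K=1,\\ K(\log n/n)^{1/(2\nu+1)},&K\ge2,\end{cases}$$

and

$$r_n(K)=\min\Big[1,\ \rho_n(K)+\delta_{\gamma\nu}\Big\{n^{-4(s-\nu)/(4s+1)}+\Big(\frac{K\log n}{n}\Big)^{(s-\nu)/s}\Big\}\Big].\tag{4}$$

**Theorem 1.** Let $0\le\gamma\le\nu$, $\nu\ge1$, $s>\nu$, $M>1$ and $0<\kappa<1/(4\nu+2)$. There are positive constants $c$, $C$ and $n_0$, not depending on $n$ or $K$, such that the following hold for $n\ge n_0$.

(a) For every $K\ge0$, $\ \sup_{f\in\mathcal F_K}E_f\{\hat\theta-\theta(f)\}^2\le C\,r_n(K)^2$. Hence $R_n(K)\le C\,r_n(K)$.

(b) For $0\le K\le n^\kappa$, $\ R_n(K)\ge c\,r_n(K)$.

(c) For every $K\ge0$, $\ R_n(K)\ge c\,r_n(K)/(\log n)^{10}$.

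**Corollary 1.** Under the conditions of theorem 1, uniformly in $0\le K\le n^\kappa$,

$$R_n(K)\asymp\rho_n(K)+\delta_{\gamma\nu}\,n^{-4(s-\nu)/(4s+1)}.$$

If also $s\ge\gamma+1$, then $R_n(K)\asymp\rho_n(K)$.

*Remark 1.* For $K\ge1$, smoothness beyond $s=\nu+1$ does not improve the rate. For example, $\theta_{2,2}$ has rate $n^{-1/5}$ with one break, and $K(\log n/n)^{1/5}$ with $2\le K\le n^\kappa$ breaks, for every $s\ge3$. The bound for one break persists when the break is known to be near $\frac12$; see step 2 of Appendix A.3.

*Remark 2.* The last term in expression (4) cannot be omitted. Suppose that $\gamma=\nu$, $t<\frac14$ and $K=\lfloor n^\alpha\rfloor$, with

$$\frac1{4s+1}<\alpha<\frac{1-2t}{2\nu+1}.$$

Then that term exceeds the other two by a power of $n$, and it is the minimax rate up to logarithms.

*Remark 3.* Uniformly consistent estimation is possible if $K=o\{(n/\log n)^{1/(2\nu+1)}\}$. By inequality (13) below, it is impossible if $K\ge n^{1/(2\nu+1)}(\log n)^4$.

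Minimax bounds do not by themselves exclude $\sqrt n$-convergence at each fixed density. The next result does.

**Corollary 2.** Let $0\le\gamma\le\nu$ and $\nu\ge1$, and let $T_n$ be any sequence of estimators. There is a density $f$, positive and infinitely differentiable on $[0,1]$ and zero elsewhere, such that

$$\limsup_{n\to\infty}\,n\,E_f\{T_n-\theta(f)\}^2=\infty .$$

*Remark 4.* Such a density belongs to Cheng's class $F_{p+1}$ for every $p$. For large $p$ and a deterministic bandwidth of order $n^{-1/(p+\gamma+2)}$, expansions (9) and (10) of Cheng (1997) would give a mean-squared error $O(n^{-1})$ throughout that class. They therefore cannot both hold as stated when $\nu\ge1$ and there is a boundary. Likewise, no finite $\sqrt n$-information bound is attainable over the classes in the conjecture. Our results do not concern $\theta_{0,0}$, or densities that are smooth on the whole line.

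*Remark 5.* Beyond the range of part (b), we have not determined the exact power of $\log n$. The estimator uses $s$, $M$ and the upper bound $K$, and we make no claim about the cost of computing its pilot.

## 4. APPLICATIONS TO AUTOMATIC BANDWIDTH SELECTION

Suppose that $f$ is smooth on its support $[0,1]$. The asymptotically optimal bandwidth of the local linear density estimator is

$$h_*(f)=C_0\{n\,\theta_{2,2}(f)\}^{-1/5},$$

where $C_0$ depends only on the kernel (Cheng, 1997, equation (13)). Theorem 1 gives the best accuracy that any selector can have for this target.

**Corollary 3.** Let $s\ge3$, and let $\theta_*>0$ be sufficiently small in terms of $s$ and $M$. Then

$$\inf_{\hat h}\ \sup_{f\in\mathcal F_0:\ \theta_{2,2}(f)\ge\theta_*}\big[E_f\{\hat h/h_*(f)-1\}^2\big]^{1/2}\asymp n^{-(s-1)/(2s+1)}.$$

The rate is attained by $\hat h=C_0\{n\max(\hat\theta,\theta_*)\}^{-1/5}$.

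With $s=4$, the optimal relative error is thus $n^{-1/3}$, whereas the rate for $\theta_{2,2}$ without a boundary is $n^{-8/17}$. Boundary correction removes the bias of conventional pilot estimators, but it cannot restore the non-boundary rate.

## APPENDIX A: PROOFS

Throughout, $n$ is large and constants do not depend on $n$, $K$ or $f$. Write $\rho=\rho_n(K)$ and $h_1=n^{-2/(4s+1)}$. Since $(t+1)/(2s+1)>1/(2\nu+1)$,

$$h^{t+1}\log n\le\ell_0,\qquad \epsilon^2\le\ell_0\le\ell\le h,\qquad \epsilon^2\le h_1\le h,\qquad (K+1)h^{t+1}\le2\rho.\tag{5}$$

We also use $n^{-1/2}=h^{s+1/2}=\ell_0^{\nu+1/2}$ and $\epsilon=\ell^{\nu+1/2}$.

### A.1. The pilot estimator

**Lemma 1.** $\sup_{f\in\mathcal F_K}E_fZ(f)^4\le C$.

*Proof.* Let $I$ be an interval with end points in $n^{-1}\mathbb Z\cap[0,1]$. Since $f\le M$, Bernstein's inequality gives, for $y\ge1$,

$$P\Big\{\Big|P_n(I)-\int_If\Big|>y\,\epsilon\max(|I|,\epsilon^2)^{1/2}\Big\}\le2\exp(-cy\log n).$$

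There are at most $(n+1)^2$ such intervals. Every subinterval of $[0,1]$ lies between two of them, the inner one possibly empty, whose lengths differ by at most $2/n$. A union bound shows that the second term of expression (1) has a bounded fourth moment.

Next fix $x$ and $b\ge1/n$, and let $N$ be the number of observations in $J=[x-b,x+b]$. Then $n\,d_f(J)\le|N-EN|+2ND$, where $D$ is the Kolmogorov distance between the empirical and true conditional distributions on $J$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E(N^4D^4\mid N)\le CN^2$. As $EN\le2Mnb$, we obtain $Ez_f(x,b)^4\le C$.

Minkowski's inequality now handles $Y(f)$ for $K=0$. It does so for $K=1$ as well, because

$$\sup_{b\ge\ell_0}(\ell_0/b)^{1/2}z_f(x,b)\le C\sum_{i\ge0}2^{-i/2}z_f(x,2^{i+1}\ell_0).\qquad\square$$

Put $e=f-g$ and $Z=Z(f)+Z(g)$. Then $Z\le2Z(f)+1$, so $EZ^4\le C$. For an interval $J$ let $d(J)=\sup_{J'\subset J}|\int_{J'}e|$, and note that $d(J)\le d_f(J)+d_g(J)$. In particular,

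$$d([x-b,x+b])\le Z\epsilon b^{1/2},\qquad x\in\mathbb R,\quad \epsilon^2\le b\le1.\tag{6}$$

Let $\mathcal T$ consist of $0$, $1$ and the breaks of both $f$ and $g$. It divides $[0,1]$ into at most $2K+1$ open *pieces*. A piece is *long* if its length is at least $h$, and *short* otherwise. Write $w_b=k_b^{(\nu)}*e$.

**Lemma 2.** The following bounds hold for every sample.

(i) $\int_{\mathcal T^{3h}}|e^{(j)}|\le CZ\rho$ for $0\le j\le\nu$.

(ii) $\int|e^{(j)}|\le CZ\rho$ for $0\le j<\nu$.

(iii) The sum of the one-sided limits of $|e^{(\nu-1)}|$ at the ends of the long pieces is at most $CZ\rho$.

(iv) $\|w_b\|_\infty\le CZ\epsilon b^{-\nu-1/2}$ for $\epsilon^2\le b\le1$, and $\int_{\mathcal T^h}|w_h|\le CZ\rho$.

*Proof.* Let $J$ be an interval of length $b$ within a piece. On $J$, the $j$th derivative of $e$ differs by $O(b^{s-j})$ from that of its Taylor polynomial of degree $m$. All norms on polynomials of degree at most $m$ on $[0,1]$ are equivalent. Rescaling therefore gives

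$$\sup_J|e^{(j)}|\le C\{b^{-j-1}d(J)+b^{s-j}\},\qquad 0\le j\le\nu.\tag{7}$$

Suppose that $K=0$. Taking $b=h$ in inequality (7) yields

$$|e^{(j)}(x)|\le Ch^{s-j}\{1+z_f(x,h)+z_g(x,h)\}.$$

For $x$ within $3h$ of an end point, it also yields $|e^{(j)}(x)|\le CZh^{s-j}$. Parts (i)–(iii) follow from the definition of $Y$.

Suppose that $K\ge1$. On a long piece, inequalities (6) and (7) give $|e^{(j)}|\le CZ\epsilon h^{-j-1/2}$. By (5), $\epsilon h^{1/2-\nu}\le\ell_0$. So the long pieces together contribute at most $CZK\ell_0\le CZ\rho$ to each of (i)–(iii).

It remains to bound $\int_I|e^{(j)}|$ for a short piece $I$ of length $b$. Recall that $|e^{(j)}|\le2M$.

If $K\ge2$, the integral is at most $2M\ell$ when $b\le\ell$. When $\ell<b<h$, inequalities (6) and (7) bound it by $CZ\epsilon b^{1/2-\nu}\le CZ\ell$.

If $K=1$, the integral is at most $2M\ell_0$ when $b\le\ell_0$. Otherwise, observe that $I$ has an end point in $\{0,\tau_1(f),1\}$ and an end point in $\{0,\tau_1(g),1\}$. The definition of $Y$ then gives $d(I)\le Zb(n\ell_0)^{-1/2}$, and inequality (7) gives

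$$\int_I|e^{(j)}|\le C\{Zb^{1-\nu}(n\ell_0)^{-1/2}+h^{t+1}\}\le CZ\ell_0 .$$

Summing over the pieces proves (i)–(iii).

Finally, one integration by parts shows that $|w_b(x)|\le Cb^{-\nu-1}d([x-b,x+b])$. With inequality (6), this gives the first bound in (iv), and the second when $K\ge1$. When $K=0$, the definition of $Y$ gives $|w_h|\le CZh^t$ on $\mathcal T^h$, which suffices. $\square$

### A.2. Proof of theorem 1, part (a)

Both $|\theta(f)|$ and $|\hat\theta|$ are at most $M^2$, so the minimum with 1 in expression (4) needs no further attention.

*The case $s\ge\gamma+1$.* If $\gamma<\nu$, then

$$\theta(f)-\theta(g)=\int e^{(\nu)}f^{(\gamma)}+\int e^{(\gamma)}g^{(\nu)},$$

and the last integral is $O(Z\rho)$ by lemma 2(ii). If $\gamma=\nu$, the difference equals $\int e^{(\nu)}(f^{(\nu)}+g^{(\nu)})$. In either case we must bound $\int e^{(\nu)}G$, where $G$ is bounded and is Lipschitz on each piece, with fixed constants.

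The short pieces contribute $O(Z\rho)$ by lemma 2(i). On each long piece, integrate by parts once and apply parts (ii) and (iii). Thus $|\hat\theta-\theta(f)|\le CZ\rho$, and lemma 1 completes this case.

*The case $\gamma=\nu$, $0<t<1$.* Condition on the first sample. Put

$$w=e^{(\nu)},\qquad \eta=(K+1)\epsilon^2a^{-2\nu},\qquad \omega=\rho+a^{2t}+\eta+n^{-1}a^{-2\nu-1/2}.$$

We show that the conditional bias and standard deviation of expression (3) are $O(Z^2\omega)$. Its conditional mean and its target are respectively

$$\theta(g)+2\int vw_h+2\int uw_a+\int w_a^2\qquad\text{and}\qquad \theta(f)=\theta(g)+2\int vw+\int w^2 .$$

For $b\le h$ we have $w_b=k_b*w$ outside $\mathcal T^b$, and lemma 2(i) gives

$$\int_{\mathcal T^b}|k_b*w|\le CZ\rho.\tag{8}$$

Also $|u|\le Mh^t$, and $u$ is Hölder of order $t$, with constant $2M$, on each component of $\mathbb R\setminus\mathcal S^h$.

Write $\Delta_yA=A(\cdot+y)-A$. For $|y|\le a$, both $\Delta_yw$ and $\Delta_yu$ are $O(a^t)$ outside $\mathcal T^{2h}$. On $\mathcal T^{2h}$ they are bounded, and the integral of $|\Delta_yw|$ there is $O(Z\rho)$ by lemma 2(i). Hence

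$$\int(\Delta_yw)^2+\int|\Delta_yu\,\Delta_yw|\le C(a^{2t}+Z\rho).$$

For any even probability density $\pi$,

$$\int A\,(w-\pi*w)=\tfrac12\int\pi(y)\int\Delta_yA\,\Delta_yw\;dy .$$

Taking $(A,\pi)=(u,k_a)$ and $(A,\pi)=(w,k_a*k_a)$, we obtain

$$\Big|\int u\,(k_a*w)-\int uw\Big|+\Big|\int(k_a*w)^2-\int w^2\Big|\le C(a^{2t}+Z\rho).\tag{9}$$

By lemma 2(iv), and because $h^ta^{\nu+1/2}\le h^{s+1/2}\le\epsilon$,

$$\int_{\mathcal T^a}|uw_a|\le CZ(K+1)h^t\epsilon a^{1/2-\nu}\le CZ\eta,\qquad \int_{\mathcal T^a}w_a^2\le CZ^2\eta .$$

Together with inequalities (8) and (9), these show that

$$\int uw_a=\int uw+O(Z^2\omega),\qquad \int w_a^2=\int w^2+O(Z^2\omega).$$

Lemma 2(iv) and inequality (8) also give $\int vw_h=\int(k_h*v)w+O(Z\rho)$. The function $k_h*v+u$ is bounded and equals $v$ outside $\mathcal S^h$, so $\int(k_h*v+u)w=\int vw+O(Z\rho)$. The conditional bias is therefore $O(Z^2\omega)$.

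For the variance, note that for a function $A$ determined by the first sample,

$$\operatorname{var}\Big(\int A\hat w_b'\Big)\le \frac Mn\,\|k_b^{(\nu)}*A\|_2^2,\qquad |k_b^{(\nu)}*A(x)|\le Cb^{-\nu}\sup_{|y|\le b/2}|\Delta_yA(x)|.$$

The second inequality uses $\int k^{(\nu)}=0$. We apply these to three pairs $(A,b)$. In each case the supremum is $O(b^t)$ except on a set of measure $O\{(K+1)b\}$, and on that set we use the uniform bound on $A$. Up to constants, the variances are at most

$$\begin{aligned}
(v,h):&\quad n^{-1}h^{-2\nu}\{h^{2t}+(K+1)h\}\le \eta a^{2t}+2\rho^2,\\
(u,a):&\quad n^{-1}a^{-2\nu}\{a^{2t}+(K+1)ah^{2t}\}\le\eta(a^{2t}+2\rho),\\
(w_a,a):&\quad n^{-1}a^{-2\nu}(a^{2t}+Z^2\eta)\le\eta(a^{2t}+Z^2\eta).
\end{aligned}$$

The first line uses $t<\nu$, $a\le h$ and $n^{-1}h^{-2\nu}=h^{2t+1}$.

These bounds cover every random term in expression (3) except $\int(\hat w_a'-w_a)(\hat w_a''-w_a)$. That term is a degenerate two-sample statistic, with variance at most

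$$Mn^{-2}\|k_a^{(\nu)}*k_a^{(\nu)}\|_2^2\le Cn^{-2}a^{-4\nu-1}.$$

The conditional standard deviation is thus $O(Z^2\omega)$, and lemma 1 gives $E\{\hat\theta-\theta(f)\}^2\le C\omega^2$.

It remains to evaluate $\omega$. Since $h_1\le a\le h$,

$$\epsilon^2a^{-2\nu}\le n^{-1}a^{-2\nu-1/2}\le h_1^{2t},\qquad a^{2t}\le h_1^{2t}+(K\epsilon^2)^{t/s}.$$

If $a<h$, then $K\epsilon^2a^{-2\nu}\le a^{2t}$. If $a=h$, then $K\epsilon^2a^{-2\nu}=Kh^{2t+1}\log n\le\rho$ by (5). Hence $\omega\le C\{\rho+h_1^{2t}+(K\epsilon^2)^{t/s}\}$, as required. $\square$

### A.3. Proof of theorem 1, part (b), and corollary 1

We use the method of two fuzzy hypotheses (Tsybakov, 2009, section 2.7.4) in the following form. Suppose that two priors on densities give distributions of the sample at total variation distance at most $\frac12$. Suppose also that, with prior probabilities tending to 1, $f\in\mathcal F_K$ and $\theta(f)\le\theta_0$ under the first, while $f\in\mathcal F_K$ and $\theta(f)\ge\theta_0+\Delta$ under the second. Then $R_n(K)\ge c\Delta$.

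If $\phi$ is a random perturbation of a density $f_0$ and $\phi'$ is an independent copy, the $\chi^2$-divergence of the resulting mixture from the law of an $f_0$-sample satisfies

$$1+\chi^2=E\Big(1+\int\phi\phi'/f_0\Big)^n\le E\exp\Big(n\int\phi\phi'/f_0\Big).\tag{10}$$

Unless stated otherwise, take $f_0(x)=1+c_0\{\exp(x)-\exp(1)+1\}$ on $[0,1]$. Here $c_0>0$ is so small that $f_0\ge\frac12$ and $f_0\in H\{s,(1+M)/2\}$. This density and all its derivatives are at least $c_0$. Below, $\beta>0$ is a sufficiently small constant.

*Step 1: the boundary.* Let $\psi$ be smooth on $[0,\infty)$ and zero on $[1,\infty)$, with $\int\psi=0$ and $\psi^{(\nu-1)}(0)=-1$. Put $\phi=\beta h^s\psi(\cdot/h)$. Then $f_0\pm\phi\in\mathcal F_0$, and inequality (10) gives $\chi^2\le\exp(C\beta^2)-1$ for each sign. Since $\int\phi^{(\nu)}=\beta h^{t+1}$,

$$\theta(f_0+\phi)-\theta(f_0-\phi)=2(1+\delta_{\gamma\nu})\beta f_0^{(\gamma)}(0)h^{t+1}+O(h^{t+2}).\tag{11}$$

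Hence $R_n(0)\ge ch^{t+1}$.

*Step 2: one break.* Let $\psi$ be a polynomial of degree $\nu$ on $[0,1]$, with $\psi^{(\nu)}=1$ and $\int\psi=0$, and let it vanish elsewhere. On a cell $[x_0,x_0+b]$ consider

$$\phi(x)=\beta b^\nu\psi\{(x-x_0)/b\}.\tag{12}$$

Its derivatives of order above $\nu$ vanish, so adding it to $f_0$ preserves the Hölder bounds for every $s$. It creates at most two breaks, and $\int\phi^2\le C\beta^2b^{2\nu+1}$. It raises $\theta$ by at least $c_0\beta b-Cb^2$, and such changes on disjoint cells add.

With $x_0=0$ and $b=\ell_0$ there is only one break, and $\chi^2\le\exp(C\beta^2)-1$. Thus $R_n(1)\ge c\ell_0$.

For the assertion in remark 1, use instead $f_0(x)+\beta(x-\frac12)^\nu I(x>y)-c_y$, where $c_y$ makes the integral 1. Compare $y=\frac12$ with $y=\frac12+\ell_0$. The squared $L^2$-distance is $O(\beta^2/n)$, and the values of $\theta$ differ by at least $c\beta\ell_0$.

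*Step 3: $2\le K\le n^\kappa$.* Form $q=\lfloor K/2\rfloor$ disjoint blocks, each containing $N=\lfloor1/(q\ell)\rfloor$ cells of length $\ell$. Independently in each block, choose one cell uniformly and add perturbation (12) to it. The resulting density is in $\mathcal F_K$, and $\theta$ rises by at least $cK\ell$. Since $n\ell^{2\nu+1}=\log n$, inequality (10) gives

$$1+\chi^2\le(1+N^{-1}n^{C\beta^2})^q\le\exp(2q^2\ell\,n^{C\beta^2}).$$

This tends to 1 if $2\kappa+C\beta^2<1/(2\nu+1)$. Hence $R_n(K)\ge cK\ell$.

*Step 4: the quadratic term.* This is the classical construction of Bickel and Ritov (1988). Let $\gamma=\nu$ and $f_0=1$. Take a non-zero smooth $\psi$, compactly supported in $(0,1)$, with $\int\psi=0$. Let $1/b=\lceil1/h_1\rceil$, and add $\pm\beta b^s\psi\{(x-x_0)/b\}$ on each of the $1/b$ cells, with independent fair signs. The density is in $\mathcal F_0$, and $\theta=\beta^2b^{2t}\|\psi^{(\nu)}\|_2^2$, whereas $\theta(f_0)=0$. Moreover,

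$$1+\chi^2\le\cosh(C\beta^2nb^{2s+1})^{1/b}\le\exp(C\beta^4).$$

Thus $R_n(K)\ge ch_1^{2t}$ for every $K$.

*Step 5: comparison of terms.* Put $b=(K\epsilon^2)^{1/(2s)}$. For $K\ge1$, the last term in expression (4) is $b^{2t}=K\epsilon^2b^{-2\nu}$. If $b\le h_1$, it is at most $h_1^{2t}$. This is always so when $t\le\frac14$ and $K\le n^\kappa$, because then $\kappa<1/(4s+1)$. If $t>\frac14$ and $b>h_1$, then $h_1/\ell_0$ is a positive power of $n$, and

$$b^{2t}\le K\epsilon^2h_1^{-2\nu}\le K\ell_0\le\rho.$$

Steps 1–4 therefore prove part (b), and with part (a) they give the first statement of corollary 1. The second statement follows because $h_1^{2t}\le h^{t+1}$ when $t\ge1$. $\square$

### A.4. Proof of theorem 1, part (c)

Put $L=\lceil\log n\rceil$. The *moments of order $j$* of a signed measure $\Pi$ on functions are the quantities $\int\varphi(x_1)\cdots\varphi(x_j)\,\Pi(d\varphi)$. The next lemma shows that step functions, whose derivatives vanish, can reproduce the moments of a smooth function.

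**Lemma 3.** Let $\psi$ be continuously differentiable on $[0,1]$, with $\int\psi=0$. There is a signed measure $\Pi$, of total variation at most 2, whose moments of order $j$ equal $\psi(x_1)\cdots\psi(x_j)$ for $0\le j\le L$. It is carried by step functions that have integral zero, are bounded by $\|\psi'\|_\infty$ and have at most $16L^4$ jumps.

*Proof.* For $U$ uniform on $[0,1]$, let

$$\varphi_U(x)=\psi'(U)\{I(x>U)-(1-U)\}.$$

This function has integral zero, and $E\varphi_U(x)=\psi(x)$. Let $\Phi_r$ be the average of $r$ independent copies. Summing over partitions $\mathcal P$ of $\{1,\dots,j\}$,

$$E\prod_{i=1}^j\Phi_r(x_i)=\sum_{\mathcal P}\frac{r(r-1)\cdots(r-|\mathcal P|+1)}{r^j}\prod_{B\in\mathcal P}E\prod_{i\in B}\varphi_U(x_i).$$

This is a polynomial in $1/r$ of degree at most $j$, with constant term $\prod_i\psi(x_i)$.

Set $D=4L^2$. Every point of $[0,1/D]$ is within $D^{-2}$ of a point $1/r$ with $r$ an integer and $D\le r\le D^2$. For a polynomial $Q$ of degree at most $L$, Markov's inequality for polynomials gives $\|Q'\|_\infty\le2L^2D\|Q\|_\infty$ on that interval. Consequently

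$$|Q(0)|\le\|Q\|_\infty\le2\max_{D\le r\le D^2}|Q(1/r)|.$$

By the Hahn–Banach theorem there are weights $c_r$ with $\sum|c_r|\le2$ and $Q(0)=\sum c_rQ(1/r)$ for all such $Q$. Take $\Pi=\sum_rc_r\,\mathrm{Law}(\Phi_r)$. $\square$

**Lemma 4.** Let $f_0\ge\frac12$ be a density on $[0,1]$, and take at most $n$ disjoint cells. Under each of two priors, add to $f_0$ independent perturbations $\phi$, one on each cell, with $|\phi|\le\frac12$, $\int\phi=0$ and $4n\int\phi^2\le1$. Suppose that on each cell the two laws of $\phi$ have the same moments up to order $L$. Then the total variation distance between the two distributions of the sample tends to 0.

*Proof.* First observe a Poisson process with intensity $2nf$, which makes the cells independent. On one cell, the likelihood ratio against intensity $2nf_0$ is $\Lambda_\phi=\prod_i\{1+\phi(X_i)/f_0(X_i)\}$, and

$$E_{f_0}(\Lambda_\phi\Lambda_{\phi'})=\exp\Big(2n\int\phi\phi'/f_0\Big).$$

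The exponent is at most 1 in absolute value. Expand the exponential and integrate in both $\phi$ and $\phi'$ against the difference of the two laws. The terms of order up to $L$ vanish. The squared $L^2$-distance between the two mixed likelihood ratios is therefore at most $4\sum_{j>L}1/j!\le4/L!$.

Summing over the cells, the total variation distance is at most $n(L!)^{-1/2}$, which tends to 0. The total count is Poisson with mean $2n$ for every $f$, and is at least $n$ with probability tending to 1. Selecting $n$ of the points at random transfers the conclusion to samples of size $n$. $\square$

*The term $\rho$.* For $K=0$, part (b) applies. For $1\le K<17L^5$, step 2 gives $R_n(K)\ge c\ell_0\ge c\rho/L^6$.

For larger $K$, take

$$q=\min\{\lfloor K/(17L^4)\rfloor,\lfloor1/\ell_0\rfloor\}\ge L$$

disjoint cells of length $\ell_0$. Apply lemma 3 to the polynomial $\psi$ of step 2. The positive and negative parts $\Pi_+$ and $\Pi_-$ have masses $\alpha$ and $\alpha-1$, where $1\le\alpha\le\frac32$. With $\delta_\psi$ denoting the point mass at $\psi$, the probability measures

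$$\mu_0=\Pi_+/\alpha,\qquad\mu_1=(\delta_\psi+\Pi_-)/\alpha$$

have the same moments up to order $L$.

Independently on each cell, draw $\varphi$ from $\mu_0$, or from $\mu_1$, and add $\beta\ell_0^\nu\varphi\{(x-x_0)/\ell_0\}$ to $f_0$. Each cell creates at most $16L^4+2\le17L^4$ breaks, so the densities are in $\mathcal F_K$. Lemma 4 applies.

A step function changes $\theta$ by $O(\ell_0^2)$, and not at all if $\gamma\ge1$. A copy of $\psi$ raises $\theta$ by at least $c\ell_0$. Under $\mu_1$ each cell receives $\psi$ with probability at least $\frac23$, so at least $q/2$ cells do with probability tending to 1. Therefore

$$R_n(K)\ge cq\ell_0\ge c\min(1,K\ell_0/L^4).\tag{13}$$

In all cases, $R_n(K)\ge c\min(1,\rho)/L^6$.

*The term $(K\epsilon^2)^{t/s}$.* Let $\gamma=\nu$ and $K\ge1$. If $K>1/h$, then $(K\epsilon^2)^{1/(2s)}\ge h\ge\ell$. The term is then at most $K\epsilon^2\ell^{-2\nu}=\rho$, and there is nothing more to prove.

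Assume that $K\le1/h$. Take $f_0=1$ and the smooth $\psi$ of step 4, and define $b$ and $\xi$ by

$$1/b=\big\lceil(nL^9/K)^{1/(2s)}\big\rceil,\qquad \xi=(nb^{2s+1})^{1/2}.$$

Then $1/n\le b\le h$ and $\xi\le1$. For polynomials $Q$ of degree at most $L$, two applications of Markov's inequality on $[-1,1]$ give

$$\big|\tfrac12\{Q(\xi)+Q(-\xi)\}-Q(0)\big|\le\tfrac12\xi^2L^4\|Q\|_\infty .$$

The linear functional on the left is therefore represented by a signed measure $\lambda$ on $[-1,1]$, with total mass zero and total variation at most $\xi^2L^4/2$.

Let $S$ be the image of $\lambda\otimes\Pi$ under $(y,\varphi)\mapsto y\varphi$, where $\Pi$ is given by lemma 3. Up to order $L$, $S$ has the same moments as $\frac12(\delta_{\xi\psi}+\delta_{-\xi\psi})-\delta_0$. Its positive and negative parts have a common mass $p$, with

$$p\le\xi^2L^4/2\le Kb/(2L^5)\le L^{-5}.$$

Hence

$$\mu_0=\frac{\delta_0+S_+}{1+p},\qquad\mu_1=\frac{\frac12(\delta_{\xi\psi}+\delta_{-\xi\psi})+S_-}{1+p}$$

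are probability measures with the same moments up to order $L$.

On each of the $1/b$ cells, independently draw $\varphi$ from $\mu_0$, or from $\mu_1$, and add $\beta(nb)^{-1/2}\varphi\{(x-x_0)/b\}$. Lemma 4 applies again. The draws $\pm\xi\psi$ become $\pm\beta b^s\psi\{(x-x_0)/b\}$, which obey the Hölder bounds and create no breaks. Under either prior, the expected number of breaks is at most $17L^4p/b\le9K/L$. So $f\in\mathcal F_K$ with probability tending to 1.

Under $\mu_0$ the density is a step function, and $\theta=0$. Under $\mu_1$, with probability tending to 1, at least half of the cells carry a smooth perturbation, and then $\theta\ge cb^{2t}$. It follows that

$$R_n(K)\ge c\{K/(nL^9)\}^{t/s}\ge c\,(K\epsilon^2)^{t/s}/L^{10}.$$

Together with step 4 and the bound for $\rho$, this proves part (c). $\square$

### A.5. Proofs of corollaries 2 and 3

*Corollary 2.* The positive densities in $C^\infty[0,1]$ form an open subset of a closed affine subspace of a Fréchet space. They therefore form a Baire space. By Fatou's lemma, each set

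$$\mathcal B_j=\big\{f:\ nE_f\{T_n-\theta(f)\}^2\le j\ \text{ for all } n\ge j\big\}$$

is closed in this space. If the corollary were false, these sets would cover the space, and one of them would have non-empty interior.

Choose $f_0$ in that interior with $f_0^{(\gamma)}(0)\ne0$. The perturbation $\phi$ of step 1 tends to zero in $C^{s-1}[0,1]$ when $s$ is an integer. Hence, for a sufficiently large fixed integer $s$, both $f_0+\phi$ and $f_0-\phi$ lie in $\mathcal B_j$ for all large $n$.

For small $\beta$, inequality (10) and equation (11) show that $T_n$ has mean-squared error at least $cn^{-2(s-\nu+1)/(2s+1)}$ at one of these two densities. The exponent $2(s-\nu+1)/(2s+1)$ is less than 1, which contradicts the definition of $\mathcal B_j$. $\square$

*Corollary 3.* The map $\theta\mapsto\theta^{-1/5}$ is Lipschitz and bounded away from zero on $[\theta_*,M^2]$. The upper bound therefore follows from theorem 1(a) and corollary 1.

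For the lower bound take $\theta_*<\theta_{2,2}(f_0)$. The two densities of step 1 then satisfy the constraint for large $n$. By equation (11), their values of $h_*$ have relative difference of order $n^{-(s-1)/(2s+1)}$, and the same two-point argument applies. $\square$
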